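# The λ-Step method for minimising emissions in traffic assignment: worst-case ratio and hardness of prediction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic assignment; Emissions; Non-monotonic cost functions; Continuation; Complexity analysis

## Abstract

Total vehicle emissions are a non-convex function of traffic flow. To minimise them, Tidswell et al. (2021) recommend the λ-Step method, which adds travel time to the objective and then withdraws it gradually. We analyse the worst case of this method for the usual u-shaped emission curves, under mild conditions on the curve. We give a closed-form approximation ratio and show that it is exact when the exponent of the BPR travel-time function is unrestricted, however many steps are taken. For the standard exponent 4, an NOx-type curve and a top speed of 100 km/h, the worst-case ratio lies between 11.2 and 16.9.

We then fix any integer exponent for which our lower bound exceeds 1. It is PSPACE-hard to tell whether the method, run with exact equilibria and exponentially small steps, ends almost at the optimum or almost as far from it as that lower bound. This holds for acyclic networks with binary-encoded data and only two non-monotonic arcs, where convex programming approximates the optimum itself to any accuracy.

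## 1. Introduction

A vehicle emits least at a moderate speed, so additional traffic on a fast road can lower the emissions per vehicle. The traffic assignment (TA) problem with an emissions objective therefore has non-monotonic arc costs and may have many local optima. Tidswell et al. (2021) prove that it is NP-hard and compare several heuristics. The one they single out, λ-Step, starts with a weight $\lambda^*$ on travel time that makes all arc costs non-decreasing. It lowers the weight to zero in steps, re-equilibrating the flow after each.

The evidence for λ-Step is experimental. The method did consistently well on three test networks, although on one of them 200 steps gave a better result than 400. This leaves open what the method guarantees, whether finer steps improve the guarantee, and whether the instances on which it succeeds can be recognised.

We address these questions for emission curves satisfying Property 1 below. Let $g_{\min}$ and $g_{\max}$ be the lowest and highest emissions per vehicle-*hour*. The method always ends within the factor

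$$R=\frac{1+\lambda^*/g_{\min}}{1+\lambda^*/g_{\max}} \tag{1}$$

of the optimum. For each BPR exponent $\beta$ we give a lower bound $R_\beta$ that holds for every choice of steps, and we show that $R_\beta\to R$ as $\beta\to\infty$. The factor $R$ is cubic in the top speed. It is always worse than the quadratic guarantee obtained by starting from the speed-limited solution.

We also show that, for integer $\beta$ and fixed $1<1+\varepsilon<r<R_\beta$, it is PSPACE-hard to distinguish the outcomes $1+\varepsilon$ and $r$ when the number of steps is given in binary. Two motorways suffice. Their flows serve as coordinates in a plane, in which the decreasing weight moves five local minima around each other.

Section 2 introduces the model and reviews related work. Section 3 determines the worst-case ratio, Section 4 contains the hardness proof, and Section 5 concludes.

## 2. The traffic assignment problem

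We are given a directed graph and a set of commodities, each with an origin, a destination and a demand. A feasible flow $f$ distributes each demand over simple paths, and $f_a$ is the resulting flow on arc $a$. The arc has length $\ell_a$, capacity $k_a$ and free-flow speed $u_a$. The largest free-flow speed in the network is $\bar v$.

Under the BPR function with parameters $\alpha>0$ and $\beta>1$, an arc with free-flow speed $u$ and *load* $q=f_a/k_a$ is traversed at speed $v=u/(1+\alpha q^\beta)$. Emissions per vehicle-kilometre follow the curve (Song et al., 2013)

$$e(v)=\mathfrak a/v+\mathfrak b+\mathfrak c v+\mathfrak d v^2,\qquad \mathfrak a,\mathfrak d>0 .$$

This curve is strictly convex, and we denote its minimiser by $v^*$. An arc is *fast* if $u_a>v^*$ and *slow* otherwise. Only fast arcs have non-monotonic costs. Emissions per vehicle-hour are $g(v)=v\,e(v)$. We assume the following throughout.

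**Property 1.** *The curve $e$ is positive, $108\,\mathfrak a\mathfrak d^2+\mathfrak c^3\ge0$, $\bar v>v^*$, and $g(v)\le g(\bar v)$ for $0<v\le\bar v$.*

We write $g_{\max}=g(\bar v)$ and $g_{\min}=\inf_{0<v\le\bar v}g(v)>0$. As $g$ increases above $v^*$, this infimum is approached at speeds below $v^*$. Let

$$\psi(v)=v^2e'(v),\qquad \lambda^*=\psi(\bar v).$$

The function $\psi$ is negative on $(0,v^*)$ and has a positive derivative on $[v^*,\infty)$.

The total travel time and the total emissions on arc $a$ are $\ell_ak_aT_u(q)$ and $\ell_ak_aE_u(q)$, where $T_u(q)=q/v$ and $E_u(q)=q\,e(v)$. Differentiation gives

$$T_u'=\frac1v+\beta\Big(\frac1v-\frac1u\Big),\qquad E_u'=e(v)-\beta\Big(\frac1v-\frac1u\Big)\psi(v). \tag{2}$$

Let $T(f)$ and $E(f)$ be the sums over all arcs, let $E^*=\min_fE(f)$, and let $C_\lambda=\lambda T+E$. The *perceived cost* of an arc is its marginal cost $\ell_a(\lambda T_u'+E_u')$. Paths are always compared by perceived cost. A flow is an *equilibrium* for $\lambda$ if it uses only cheapest paths.

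**Lemma 1.** *If $q>0$ and $\lambda\ge\max\{0,\psi(v)\}$, then $\lambda T_u''(q)+E_u''(q)>0$.*

**Proof.** The quantity $1/v$ increases with $q$. By (2), the derivative of $\lambda T_u'+E_u'$ with respect to $1/v$ is

$$(1+\beta)(\lambda-\psi(v))+\beta(1-v/u)\,v\psi'(v). \tag{3}$$

This is positive if $\psi'(v)>0$. Otherwise $\psi(v)<0$, and (3) is at least $-\psi+\beta(v\psi'-\psi)$. Here $v\psi'-\psi=\mathfrak a+\mathfrak cv^2+4\mathfrak dv^3$. This expression is positive for $\mathfrak c\ge0$, and for $\mathfrak c<0$ its minimum is $\mathfrak a+\mathfrak c^3/(108\mathfrak d^2)\ge0$. □

In particular, $C_{\lambda^*}$ is strictly convex in the arc flows. On slow arcs, perceived costs are positive and increasing for all $\lambda\ge0$.

### 2.1. The λ-Step method

Tidswell et al. (2021) carry out each step by path equilibration. Their algorithm generates shortest paths and moves flow from a dearest used path to a cheapest active path. Its line search includes the two extreme splits. We use a more permissive description, so that our results do not depend on the order of the commodities or on the details of the line search.

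A path is *eligible* if it is a cheapest path at some feasible flow for some $\lambda\in[0,\lambda^*]$. A *shift* selects a used path $p$ and an eligible path $p'$ of the same commodity, where $p'$ is strictly cheaper than $p$ and no dearer than any used path. It redistributes the flow on these two paths. The new value of $C_\lambda$ must exceed neither the old value nor the value obtained by putting all of this flow on $p'$.

**Definition 1.** A *run* for a schedule $\lambda^*=\lambda_0>\lambda_1>\dots>\lambda_N=0$ is a sequence of flows $f^0,\dots,f^N$ in which $f^0$ minimises $C_{\lambda^*}$, and $f^j$ is an equilibrium for $\lambda_j$ reached from $f^{j-1}$ by shifts and passages to the limit. Formally, $f^j$ belongs to the smallest closed set of path flows that contains $f^{j-1}$ and is invariant under shifts at $\lambda_j$.

Runs exist, because a minimiser of $C_{\lambda_j}$ on this set is an equilibrium.

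### 2.2. Literature overview

Raith et al. (2016) and Patil (2016) remove non-monotonicity by imposing the speed limit $v^*$. Tidswell et al. (2021) introduce λ-Step and derive $\lambda^*$. Their Example 4.1 shows that path equilibration can overlook the better of two parallel arcs, and our Theorem 2 quantifies that effect along a whole schedule. We know of no earlier performance guarantee or hardness result for λ-Step.

The method is a form of graduated non-convexity (Blake and Zisserman, 1987). The closest hardness result is that of Goldberg et al. (2013), who show that homotopy methods for fixed points and Nash equilibria are PSPACE-complete to implement. Their paths may reverse direction in the parameter, whereas λ-Step only decreases its parameter and its objective. For convex TA with a carbon price, Griesbach et al. (2025) construct solution curves with exponentially many pieces, but an equilibrium for any given price is computable in polynomial time.

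Fearnley et al. (2024) show that finding some stationary point of a quadratic program is CLS-complete, and a recent preprint (arXiv:2612.28880) obtains this with two negative eigenvalues. We borrow from Fearnley et al. the simulation of truncated linear gates by squares with decreasing weights, where the weighting goes back to Krentel (1990). The representation of PSPACE by permutations of five objects is due to Barrington (1989) and Cai and Furst (1991).

## 3. The worst-case ratio

**Theorem 1.** *Every run satisfies $E(f^N)\le E(f^0)\le R\,E^*$.*

**Proof.** The function $\Delta_j(\lambda)=C_\lambda(f^j)-C_\lambda(f^0)$ is affine in $\lambda$, and $\Delta_j(\lambda^*)\ge0$. We claim that $\Delta_j\le0$ on $[0,\lambda_j]$. This is trivial for $j=0$. For $j\ge1$, descent and induction give $\Delta_j(\lambda_j)\le\Delta_{j-1}(\lambda_j)\le0$. Since $\lambda_j<\lambda^*$, the slope of $\Delta_j$ is non-negative, and the claim follows. Taking $j=N$ gives $E(f^N)\le E(f^0)$.

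Every flow satisfies $g_{\min}T\le E\le g_{\max}T$. If $f^*$ minimises emissions, then

$$(1+\lambda^*/g_{\max})\,E(f^0)\le C_{\lambda^*}(f^0)\le C_{\lambda^*}(f^*)\le(1+\lambda^*/g_{\min})\,E^* .\qquad\square$$

For the lower bound, consider a *motorway*, that is, an arc with free-flow speed $\bar v$. Given a load $\hat q>0$, let $\hat v$ be its speed, and let $\hat T'$, $\hat E'$, $\hat E''$ be the derivatives of $T_{\bar v}$ and $E_{\bar v}$ at $\hat q$. We call $\hat q$ a *trap* if

$$g_{\min}\hat T'<\hat E'<e(\hat v)\qquad\text{and}\qquad\hat E''<0. \tag{4}$$

Let $R_\beta$ be the supremum of $e(\hat v)/\hat E'$ over all traps, with $R_\beta=1$ if there is none.

**Theorem 2.** *For $1<r<R_\beta$, there is a network with two parallel arcs and one commodity on which every run, for every schedule, has $E(f^N)\ge rE^*$. Moreover, $R_\beta\to R$ as $\beta\to\infty$.*

**Proof.** Choose a trap with $e(\hat v)/\hat E'>r$ and a speed $u<v^*$ with $g(u)\hat T'<\hat E'$. The demand is $\hat q$. One arc is a motorway of unit length and capacity. The other is a bypass with free-flow speed $u$ and length $(1+\epsilon)\hat E'/e(u)$, where $\epsilon>0$.

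Put all flow on the motorway. The bypass then has marginal emissions $(1+\epsilon)\hat E'>\hat E'$ and marginal time $(1+\epsilon)\hat E'/g(u)>\hat T'$. So this flow is an equilibrium for every $\lambda\ge0$. It equals $f^0$ by strict convexity, and no shift is ever possible. Its emissions are $\hat q\,e(\hat v)$. The emissions of the flow that uses only the bypass tend to $(1+\epsilon)\hat q\hat E'$ as the bypass capacity grows. A small $\epsilon$ proves the first statement, and Theorem 1 now gives $R_\beta\le R$.

Fix $\xi$ with

$$0<\xi<\xi^*:=\frac{e(\bar v)-g_{\min}/\bar v}{\lambda^*+g_{\min}},$$

and define $\hat v$ by $\beta(1/\hat v-1/\bar v)=\xi$. As $\beta\to\infty$, we have $\hat v\to\bar v$, $\hat T'\to1/\bar v+\xi$ and $\hat E'\to e(\bar v)-\lambda^*\xi$. Expression (3) with $\lambda=0$ tends to $-\infty$. Hence (4) holds for all large $\beta$. Since $e(\bar v)-\lambda^*\xi^*=e(\bar v)/R$, letting $\xi\to\xi^*$ completes the proof. □

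It is instructive to compare $R$ with $\rho=e(\bar v)/e(v^*)$. Imposing the speed limit $v^*$ lowers the emissions of any flow by a factor between 1 and $\rho$. Any descent from the speed-limited optimum therefore ends within $\rho E^*$. Since $e(v)+\lambda^*/v$ is strictly decreasing on $(0,\bar v]$,

$$R\ \ge\ \frac{1+\lambda^*/g(v^*)}{1+\lambda^*/g(\bar v)}\ =\ \rho\,\frac{e(v^*)+\lambda^*/v^*}{e(\bar v)+\lambda^*/\bar v}\ >\ \rho .$$

For a fixed curve and growing $\bar v$, we have $R=\Theta(\bar v^3)$ and $\rho=\Theta(\bar v^2)$.

**Example 3.1.** Take $(\mathfrak a,\mathfrak b,\mathfrak c,\mathfrak d)=(2,\,-0.0449,\,-3.36\cdot10^{-4},\,3.49\cdot10^{-5})$, modelled on the NOx curve of Song et al. (2013), so that $v^*\approx32.3$ km/h. For $\bar v=100$ km/h, Property 1 holds with $\lambda^*=64.44$, $g_{\max}=29.05$ and $g_{\min}\approx1.211$. Thus $R\approx16.84$ and $\rho\approx6.82$.

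For $\beta=4$, the speed $\hat v=89.8$ km/h gives a trap with $g_{\min}\hat T'\approx0.01899$, $\hat E'\approx0.02038$ and $e(\hat v)\approx0.22863$. Hence $R_4>11.2$.

## 4. PSPACE-hardness

We now consider networks with two fast arcs. The optimum of such a network is easy to approximate by discretising the non-convex directions, as Vavasis (1992) does for quadratic programs.

**Proposition 3.** *In an acyclic network with at most two fast arcs, a flow with $E\le(1+\varepsilon)E^*$ can be found by solving $O(\varepsilon^{-2})$ convex multicommodity flow problems, for $0<\varepsilon\le1$.*

**Proof.** Divide the flow range of each fast arc into the interval where $v\le v^*$ and $O(1/\varepsilon)$ intervals on which $e(v)$ varies by a factor of at most $1+\varepsilon$. On the first interval the total arc cost is convex by Lemma 1. On each other interval, replace $e(v)$ by its maximum. Solve the resulting convex problem for each pair of intervals, and keep the best flow. □

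For the rest of this section, the curve, $\bar v$ and $\alpha$ are fixed and rational, $\beta\ge2$ is a fixed integer, and $1<1+\varepsilon<r<R_\beta$.

**Definition 2** (*λ-Step outcome problem*).

INSTANCE: A network with rational data and a number $N$, all encoded in binary.

TASK: Distinguish the case in which every run with $N$ equal steps has $E(f^N)\ge rE^*$ from the case in which every such run has $E(f^N)\le(1+\varepsilon)E^*$.

We reduce from deciding whether a quantified Boolean formula $\varphi$ is true, which is PSPACE-complete (Stockmeyer and Meyer, 1973). We translate $\varphi$ into a motion of five tokens, then into a quadratic function with a local minimum that follows one token, and finally into a network.

### 4.1. Five tokens on a board

**Lemma 2** (Barrington, 1989; Cai and Furst, 1991). *From $\varphi$ one can compute in polynomial time a number $m\ge1$ and a Boolean circuit mapping each $j\in\{0,\dots,2^m-1\}$ to some $\sigma_j\in\{\mathrm{id},(12),(23),(34),(45)\}$, such that applying $\sigma_0,\sigma_1,\dots$ in order returns 1 to its place if and only if $\varphi$ is false.*

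To obtain this form, unfold $\varphi$ into a complete binary AND/OR tree. For a node at height $i$, Barrington's commutator recursion gives $4^i$ permutations whose product is a prescribed 5-cycle if the node is true and the identity otherwise. Any one of these permutations is found by descending a single branch. Finally, write each permutation as a product of 16 factors from the list above.

The *board* is $S=\{0,\dots,8\}\times\{0,1,2\}$. Five tokens start at the *homes* $(0,0),(2,0),\dots,(8,0)$. The tokens at two neighbouring homes are exchanged by eight unit moves: the left token goes up twice, the right token goes left twice, and the first token then goes right twice and down twice. Resting tokens are always at distance at least 2 from each other and from both ends of the current move.

We describe the motion by a vector in $[0,1]^S$. A configuration is represented by its indicator vector, and $D^0$ is the indicator of the homes. A move from $s$ to $s'$ has three phases: coordinate $s'$ rises linearly to 1, coordinate $s$ falls linearly to 0, and there is a pause.

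For a transposition $\sigma$, let $D^\sigma:[0,1]\to[0,1]^S$ perform its 24 phases, each of duration $1/64$, starting at $1/4$. Let $D^{\mathrm{id}}\equiv D^0$. Each $D^\sigma$ equals $D^0$ outside $[1/4,3/4]$. Played backwards, it is again a sequence of moves that effects $\sigma$.

Let $\Lambda(\tau)=1-|2\tau-1|$ be the tent map. Its iterate $\Lambda^m$ maps each *slot* $[j2^{-m},(j+1)2^{-m}]$ affinely onto $[0,1]$. Define

$$D(\tau)=D^{\sigma_j}(\Lambda^m(\tau))\ \text{ in slot } j,\qquad D(\tau)=D^0\ \text{ for }\tau\notin[0,1].$$

Mark the token that starts at $(0,0)$. Let $A(\tau)$ consist of its site at time $\tau$, or of both ends of its move while it is moving. Call a set of one site, or of two sites at distance 1, a *cell*. The construction has three properties.

- **(S1)** Some site of $A(\tau)$ has $D_s(\tau)=1$. Every $s\notin A(\tau)$ with $D_s(\tau)>0$ is at distance at least 2 from each site of $A(\tau)$.
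- **(S2)** If $|\tau-\tau'|<2^{-m-6}$, then $A(\tau)\cup A(\tau')$ is a cell, because moves are separated by pauses.
- **(S3)** For $\tau\le0$, $A(\tau)=\{(0,0)\}$. For $\tau\ge1$, $A(\tau)$ consists of one home, which is $(0,0)$ exactly when $\varphi$ is false.

Write $[t]=\min\{1,\max\{0,t\}\}$.

**Lemma 3.** *One can construct in polynomial time a circuit*

$$x_1=[\tau],\qquad x_i=[L_i(x_1,\dots,x_{i-1})]\quad(2\le i\le n),$$

*whose last 27 gates equal $D(\tau)$ for all $\tau$. Each $L_i$ is affine, with integer coefficients and a rational constant term whose absolute values sum to at most an absolute constant $B$.*

**Proof.** Since $\Lambda(t)=[2t]-[2t-1]$ on $[0,1]$, we can compute $\tau_i=\Lambda^i([\tau])$ for $i\le m$. Apply $t\mapsto[2t-\frac12]$ exactly $m+1$ times to each $\tau_i$ with $i<m$.

Suppose that $\tau_m\in[1/4,3/4]$. The map $\Lambda^{m-i}$ is $2^m$-Lipschitz and sends $1/2$ to 0 or 1, so $|\tau_i-\frac12|\ge2^{-m-2}$. The computed values are therefore the exact indicators of $\tau_i>\frac12$. They form the Gray code of the slot number $j$. With the Boolean gates $[1-t]$ and $[t+t'-1]$, we obtain the indicator $b_\sigma$ of $\sigma_j=\sigma$ for each $\sigma$.

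The function $|D_s^\sigma(t)-D_s^0|$ is an integer combination of the ramps $[64t-i]$, $0\le i<64$. We can therefore compute

$$D_s^0+(1-2D_s^0)\sum_\sigma\big[\,|D^\sigma_s(\tau_m)-D_s^0|+b_\sigma-1\,\big],$$

which equals $D_s(\tau)$. If $\tau_m\notin[1/4,3/4]$, all summands vanish whatever the values $b_\sigma\in[0,1]$, so the formula is still correct. □

### 4.2. A quadratic objective

Let $X$ be the polytope of points $\zeta=(x,z,w)$, where $x\in[0,1]^n$, $z\in[0,8]^2$, and $w$ is a probability vector on $S$. Let $d=(d_s)_{s\in S}$ denote the last 27 coordinates of $x$. For a cell $A$, let $X_A$ be the face on which $w$ is supported in $A$. Define

$$\Psi(d,z,w)=\tfrac12|z|^2+\tfrac12|w|^2+\sum_{s\in S}w_s\big(\tfrac12|s|^2-s\cdot z-d_s\big)+\tfrac\kappa2|d|^2 .$$

Here $\kappa\ge3$ is an absolute integer constant for which $\Psi+\frac\kappa2|z|^2$ is convex. It exists because the $w$-block of the Hessian is the identity. Put $L_1=\tau$, $W=8(B+1)^n(nB(B+1)+\kappa+1)$, and

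$$Q_\tau(\zeta)=\tfrac12\sum_{i=1}^nW^{n+1-i}\,(x_i-L_i(x))^2+\Psi(d,z,w).$$

**Lemma 4.** *The Hessian of $Q_\tau$ is positive definite along $X_A$ for every cell $A$. At the minimiser $\zeta(\tau)$ of $Q_\tau$ on $X_{A(\tau)}$, we have $z=\sum_sw_ss$ and*

$$\frac{\partial Q_\tau}{\partial w_s}\ \ge\ \frac{\partial Q_\tau}{\partial w_{s'}}+\frac14\qquad\text{whenever } s\notin A(\tau)\text{ and } w_{s'}>0. \tag{5}$$

**Proof.** The gate terms are positive definite in $x$, since the system $x_i-L_i(x)$ is triangular with unit diagonal. Consider a direction $(\dot d,\dot z,\dot w)$ in which $\dot w$ transfers mass $\theta$ from $s$ to an adjacent site $s'$. The second derivative of $\Psi$ is

$$|\dot z-\theta(s'-s)|^2+(\theta-\dot d_{s'}+\dot d_s)^2+\kappa|\dot d|^2-(\dot d_{s'}-\dot d_s)^2 .$$

This form is positive definite because $\kappa>2$, which proves the first statement.

At the minimiser, the optimality condition for $x_i$ reads $x_i=[L_i(x)+\epsilon_i]$. Here $-W^{n+1-i}\epsilon_i$ is the derivative with respect to $x_i$ of the later gate terms and of $\Psi$. Thus $|\epsilon_i|\le(nB(B+1)+\kappa+1)/W$. By induction, each $x_i$ is within $(B+1)^n\max_j|\epsilon_j|\le1/8$ of its value in Lemma 3. In particular, $|d_s-D_s(\tau)|\le1/8$.

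Optimality in $z$ gives $z=\sum_sw_ss$. Up to a term common to all sites, $\partial Q_\tau/\partial w_s$ equals

$$c_s=\tfrac12|z-s|^2+w_s-d_s .$$

Choose $s_0\in A(\tau)$ with $D_{s_0}(\tau)=1$, and put $\theta=1-w_{s_0}=|z-s_0|$. Then $c_{s_0}\le\frac12\theta^2+1-\theta-\frac78\le\frac18$. By optimality on the face, every site $s'$ with $w_{s'}>0$ has $c_{s'}\le\frac18$.

Now let $s\notin A(\tau)$. The distance from a site to a unit segment of the board is attained at an endpoint of the segment. Hence $c_s\ge\frac12-\frac18$ if $D_s(\tau)=0$. Otherwise $c_s\ge2-1$ by (S1). This proves (5). □

The point $\zeta^0=\zeta(-1)$ has $x_1=0$ and $z=0$. It solves a rational convex quadratic program, so it can be computed exactly in polynomial time (Kozlov et al., 1980).

### 4.3. The network

We use one commodity for each $x_i$ (demand 1, two paths), one for each of $z_1,z_2$ (demand 8, two paths), and one for $w$ (demand 1, 27 paths). These paths are internally disjoint, and we call them *lanes*. Each coordinate of $\zeta$ is the flow on one lane. The second lane of a two-path commodity carries the remaining demand. Let $\Delta_l$ be the flow on lane $l$ minus its flow at $\zeta^0$.

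The quadratic part of $Q_\tau+\frac\kappa2|z|^2$ is a positive rational combination of squares of integer linear forms with bounded sums of absolute coefficients. The gate terms already have this shape. For $\Psi+\frac\kappa2|z|^2$, use an $LDL^{\mathsf T}$ decomposition of its fixed Hessian. Moreover, $-\Delta_l$ is the sum of $\Delta_{l'}$ over the other lanes of the same commodity, so negative coefficients can be removed. Hence, on $X$,

$$Q_\tau=\text{an affine function}+\sum_i\frac{\omega_i}2\Big(\sum_{j=1}^{J_i}\Delta_{l(i,j)}\Big)^2-\frac\kappa2|z|^2, \tag{6}$$

where $\omega_i>0$, the $J_i$ are bounded by a constant, and lanes may repeat.

For each square in (6), add a commodity of demand $16J_i$, called a *tie*, with $J_i$ designated *routes*. Route $j$ carries flow $y_{ij}$ and has one *shared arc* $a_{ij}$ in common with lane $l(i,j)$. All shared arcs are distinct. Put

$$y_{ij}^*(\zeta)=16-\Delta_{l(i,j)}+\frac1{J_i}\sum_{j'}\Delta_{l(i,j')} .$$

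These route flows are feasible because $|\Delta_l|\le8$. Splitting a sum of squares into its mean and its deviations gives

$$J_i\sum_j\big(\Delta_{l(i,j)}+y_{ij}-16\big)^2=\Big(\sum_j\Delta_{l(i,j)}\Big)^2+J_i\sum_j(y_{ij}-y_{ij}^*)^2 .$$

Therefore the function

$$\tilde Q_\tau(\zeta,y)=Q_\tau(\zeta)+\sum_{i,j}\frac{J_i\omega_i}2\big(y_{ij}-y^*_{ij}(\zeta)\big)^2 \tag{7}$$

has the Hessian of a sum of arc costs. The required second derivatives are $J_i\omega_i$ on $a_{ij}$, and $-\kappa$ on one arc of each of the lanes carrying $z_1$ and $z_2$.

To realise these values, fix a rational trap $\hat q$ with $e(\hat v)/\hat E'>r$. Fix rational speeds $u,u'<v^*$ with $g(u)\hat T'<\hat E'$ and $g(u')\ne g(u)$. The network has three capacities $k\le k_1\le k_\infty$, chosen below, and consists of the following parts.

1. A lane starts with two private *padding arcs*. The lanes carrying $z_1$ and $z_2$ continue with motorways $M_1$ and $M_2$. The shared arcs of the lane come next. Every motorway and every shared arc is followed by a *link* of length 2.
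2. Route $j$ of tie $i$ consists of two private padding arcs, the arc $a_{ij}$, and an *exit* of length 1 to the destination of the tie.
3. The arc $a_{ij}$ has capacity $k$ and length $J_i\omega_ik/E_u''(1)$. A background commodity from its tail to its head brings its flow to $k$ when $\zeta=\zeta^0$ and $y_{ij}=16$.
4. With $k_2=k$, motorway $M_i$ has capacity $k_i$ and length $\ell_i=\kappa k_i/|\hat E''|$. A background commodity sends $k_2\hat q$ along $M_2$.
5. A commodity of *commuters* sends $k_1\hat q$ from a new node to the head of $M_1$. One of its paths consists of an *access arc* of length 1 followed by $M_1$. The other is a *bypass* arc of length $1+\ell_1E'_{\bar v}(\hat q+1/k_1)/e(u)$.

Origins and destinations are new nodes unless stated otherwise. The second padding arcs have free-flow speed $u'$, and all other arcs except the motorways have free-flow speed $u$. All unspecified capacities equal $k_\infty$.

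The network is acyclic, and only $M_1$ and $M_2$ are fast. Each background commodity has one path, the commuters have two, and the lanes are the only paths of their commodities.

A flow is *regular* if the ties use only their routes and all commuters use $M_1$. We identify regular flows with pairs $(\zeta,y)$ and use Euclidean norms in these coordinates. Let $F_A$ be the set of regular flows with $\zeta\in X_A$. The *base flow* is the regular flow with $\zeta=\zeta^0$ and all $y_{ij}=16$.

By Lemma 4 and (7), there are $0<\mu\le1\le L$ such that $\tilde Q_\tau$ is $\mu$-strongly convex on every $F_A$ and its Hessian has norm at most $L$. The Hessian is rational and independent of $\tau$, so such numbers can be computed in polynomial time. Put $\eta=\mu/(32L)$. For a number $\hat\lambda\in(0,\lambda^*)$, we couple the time on the board to the weight by

$$\tau=2-3\lambda/\hat\lambda .$$

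**Lemma 5.** *The numbers $\hat\lambda,k,k_1,k_\infty$ and the padding lengths can be chosen in polynomial time so that the following hold.*

*(a) Every eligible path of a tie is one of its routes.*

*(b) Along the polytope of regular flows, the gradient of $C_\lambda-\tilde Q_\tau$ vanishes at the base flow for all $\lambda\ge0$. For $\lambda\le\hat\lambda$, its gradient and Hessian have norm at most $\eta$ on the whole polytope.*

*(c) At a regular flow, the perceived cost of the bypass minus that of the commuters' other path is $\Gamma_E+\lambda\Gamma_T$, where $|\Gamma_E-\kappa(z_1-1)|\le1$ and $\Gamma_T\ge3(\kappa+2)/\hat\lambda$.*

*(d) Every regular flow has $E\ge rE^*$. Moving all its commuters to the bypass gives a flow with $C_{\hat\lambda}\le(1+\varepsilon)E^*$.*

**Proof.** We choose $\hat\lambda$ small, and then $k$, $k_1$ and $k_\infty\ge k_1^2$ large, in this order.

*Padding.* At the base flow, we require each lane and route to have perceived cost

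$$H\big(\lambda/u+e(u)+\lambda/u'+e(u')\big)$$

plus the corresponding partial derivative of $\tilde Q_\tau$, taken as zero for second lanes. Both sides are affine in $\lambda$. This gives two linear equations for the two padding lengths of the path.

As $k_\infty\to\infty$, the perceived costs per unit length of the two padding arcs tend to $\lambda/u+e(u)$ and $\lambda/u'+e(u')$. These functions are linearly independent because $g(u)\ne g(u')$. All other terms in the equations are $O(k_1)$, with constants independent of $k_1$ and $k_\infty$. For a suitable $H=O(k_1)$ and large $k_\infty$, the exact solutions therefore lie in $[H/2,2H]$. This proves the first statement of (b).

*(a)* Any other path of a tie follows some route up to the head of its shared arc. It then takes a link, followed only by slow arcs. The link costs at least $2(\lambda/u+e(u))$. For large $k_\infty$, the exit of that route costs strictly less at every feasible flow.

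*(b)* Over the regular flows, the loads of shared arcs and motorways vary by $O(1/k)$. The second derivatives of their total emissions are thus $J_i\omega_i(1+O(1/k))$ and $-\kappa(1+O(1/k))$, as (7) requires. The second derivatives of their total travel times are bounded independently of the capacities, and they are multiplied by $\lambda\le\hat\lambda$. On all other arcs, second derivatives are $O(k_1/k_\infty)$. The Hessian of $C_\lambda-\tilde Q_\tau$ can therefore be made as small as desired. Integrating it from the base flow bounds the gradient.

*(c)* Up to errors that vanish as $k_\infty\to\infty$,

$$\Gamma_E=\ell_1\big(E'_{\bar v}(\hat q+1/k_1)-E'_{\bar v}(\hat q+z_1/k_1)\big)=\kappa(z_1-1)+O(1/k_1),$$

$$\Gamma_T=\ell_1\big(\hat E'/g(u)-\hat T'\big)+O(1).$$

By the choice of $u$, the second expression grows linearly in $k_1$.

*(d)* Let $V=\ell_1k_1\hat q=\Theta(k_1^2)$. All arcs other than $M_1$ and the bypass contribute $O(k_1)$ to $E$ and $T$. As $k_1\to\infty$, a regular flow therefore has $E=V(e(\hat v)+o(1))$. With all commuters moved to the bypass,

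$$E=V(\hat E'+o(1)),\qquad T=V(\hat E'/g(u)+o(1)).$$

In any feasible flow, a commuter on the bypass emits at least $\ell_1(\hat E'-o(1))$. The load on $M_1$ is at most $\hat q+8/k_1$, and $\hat v>v^*$ by (2) and (4). A commuter on $M_1$ thus emits at least $\ell_1(e(\hat v)-o(1))$. As $e(\hat v)>\hat E'$, we obtain $E^*=V(\hat E'+o(1))$. Both claims follow if $\hat\lambda\le\varepsilon g(u)/2$ and $k_1$ is large.

The functions $T_u$ and $E_u$ for the three speeds are fixed rational functions. Each requirement above is therefore met once $1/\hat\lambda$, $k$, $k_1$ or $k_\infty$ exceeds a fixed polynomial in the magnitudes of the earlier data. All numbers have polynomial encoding length. □

### 4.4. The outcome of a run

**Theorem 4.** *For the fixed parameters above, the λ-Step outcome problem is PSPACE-hard, even on acyclic networks with exactly two fast arcs. More precisely, one can compute from $\varphi$ in polynomial time such a network and a rational $\delta>0$ with the following property. Every run whose steps are at most $\delta$ satisfies*

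$$E(f^N)\ge rE^*\ \text{ if }\varphi\text{ is true},\qquad E(f^N)\le(1+\varepsilon)E^*\ \text{ if }\varphi\text{ is false}.$$

**Proof.** We use the network of Lemma 5.

*The curve followed by the method.* Let $\lambda\le\hat\lambda$. By Lemma 5(b), $C_\lambda$ is $(\mu/2)$-strongly convex on each $F_A$, and its Hessian along the regular flows has norm at most $2L$. Let $f(\lambda)$ minimise $C_\lambda$ on $F_{A(\tau)}$. The minimiser of $\tilde Q_\tau$ on that face is $\tilde f=(\zeta(\tau),y^*(\zeta(\tau)))$, where $\tilde Q_\tau$ and $Q_\tau$ have the same derivatives in $\zeta$.

Adding the optimality conditions of the two minimisers gives $\mu|f(\lambda)-\tilde f|^2\le\eta|f(\lambda)-\tilde f|$. Hence

$$|f(\lambda)-\tilde f|\le\frac1{32L}. \tag{8}$$

The margin in (5) changes by at most $\sqrt2\,(\eta+1/32)<1/8$. At $f(\lambda)$, every $w$-lane outside $A(\tau)$ is therefore dearer than every used $w$-lane by at least $1/8$. By convexity, $f(\lambda)$ also minimises $C_\lambda$ on $F_A$ for every cell $A\supseteq A(\tau)$.

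*The initial steps.* By Lemmas 4 and 5(a)–(c), the base flow is an equilibrium for $\hat\lambda$, where $\tau=-1$. So it equals $f(\hat\lambda)$. Raising $\lambda$ changes the gradient of $\tilde Q_\tau$ only by making the empty lane of $x_1$ dearer, and the bypass remains dearer by Lemma 5(c). Thus the base flow is an equilibrium for all $\lambda\in[\hat\lambda,\lambda^*]$, and we define $f(\lambda)$ to be this flow there.

By strict convexity of $C_{\lambda^*}$, the flow $f^0$ has the same arc flows as the base flow. It uses only eligible paths, so it also has the same path flows. No shift occurs while $\lambda_j\ge\hat\lambda$.

*A later step.* Let $T_{\max}$ be an upper bound, of polynomial encoding length, for $T$ on the regular flows. Put

$$\delta=\min\Big\{\hat\lambda\,2^{-m-8},\ \frac{\mu}{4096\,L^2\,T_{\max}}\Big\}.$$

Consider a step that starts at $f(\lambda)$ and has the new weight $\lambda'<\hat\lambda$. Replacing $\lambda$ by $\hat\lambda$ if necessary, we may assume that $\lambda\le\hat\lambda$. By (S2), $A=A(\tau)\cup A(\tau')$ is a cell. Let

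$$U=\{f\in F_A:\ C_{\lambda'}(f)\le C_{\lambda'}(f(\lambda))\}.$$

Since $f(\lambda)$ minimises $C_\lambda$ on $F_A$,

$$C_{\lambda'}(f(\lambda))\le C_\lambda(f(\lambda))\le C_\lambda(f(\lambda'))\le C_{\lambda'}(f(\lambda'))+\delta T_{\max}.$$

By strong convexity, $U$ lies within distance $1/(32L)$ of $f(\lambda')$ and contains no equilibrium other than, possibly, $f(\lambda')$.

Some $w$-lane carries at least $1/2$ at $f(\lambda')$, and this lane is used throughout $U$. Differences between the perceived costs of $w$-lanes deviate from their values at $f(\lambda')$ by at most $\sqrt2/16<1/8$. Hence no shift from $U$ sends flow to a $w$-lane outside $A$. Together with Lemma 5(a), this shows that only a shift of the commuters can leave $U$.

By Lemma 5(c), such a shift is impossible if $\lambda'\ge\hat\lambda/3$. If $\lambda'<\hat\lambda/3$, then $\tau'>1$. By (8) and Lemma 4, every flow in $U$ then has $z$ within $1/16$ of the final home of the marked token.

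*The formula is true.* By (S3), the final home has first coordinate at least 2. So $\Gamma_E>0$ on $U$ when $\lambda'<\hat\lambda/3$, and the commuters never shift. In every step the closed set $U$ is invariant, which gives $f^j=f(\lambda_j)$ by induction. The final flow is regular, and Lemma 5(d) gives $E(f^N)\ge rE^*$.

*The formula is false.* Let $G_\lambda=\{f:\ C_\lambda(f)\le(1+\varepsilon)E^*\}$. This closed set is invariant under shifts at $\lambda$, and it grows as $\lambda$ decreases. A commuter shift from $U$ is at least as good as moving all commuters to the bypass, so it lands in $G_{\lambda'}$ by Lemma 5(d). Thus $U\cup G_{\lambda'}$ is closed and invariant. By induction, each $f^j$ equals $f(\lambda_j)$ or lies in $G_{\lambda_j}$.

At $f(0)$ we have $z_1\le1/16$, so $\Gamma_E<0$ and $f(0)$ is not an equilibrium. Therefore $f^N\in G_0$, which means that $E(f^N)\le(1+\varepsilon)E^*$.

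Taking $N=\lceil\lambda^*/\delta\rceil$ completes the reduction. □

## 5. Conclusion

Under Property 1, the worst-case ratio of λ-Step over all BPR exponents is exactly (1), and no choice of schedule improves it. Adding one descent from the speed-limited solution lowers the guarantee to $e(\bar v)/e(v^*)$, which is a reason to use that starting point alongside λ-Step.

With exponentially small steps, it is PSPACE-hard to recognise whether the method ends near the optimum or near our lower bound, even on networks whose optimum is easy to approximate. This hardness result concerns exact equilibria and widely varying lengths and capacities. Theorems 1 and 2 apply equally to runs with a few hundred steps.

Two questions remain open. For a fixed exponent such as $\beta=4$, we have only located the worst-case ratio between $R_\beta$ and $R$. We also do not know the complexity of the outcome problem with a single fast arc, where tokens on a line cannot pass each other.
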